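# A Sharp Integrability Threshold for Consistent Effect Decomposition in Additive Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive quantile regression separates the effect of each covariate into a linear and a nonlinear part. Klein, Lee and Mateu (2026) state that the Demmler-Reinsch (DR) spline estimator recovers both parts consistently, under conditions that involve the covariates only one at a time. We determine how much dependence between covariates this result tolerates. We keep their setting: marginal densities bounded away from zero and infinity, effects of smoothness $r\in(2,4]$, and $D\to\infty$ knots with $D^{1+2r}=O(n)$. If the joint density lies in $L^p$ with $p>(2r+3)/(2r+1)$, both parts are estimated consistently. For at least three covariates and $r<4$, this threshold is sharp. For any smaller $p>1$ and any admissible knot sequence, we construct an identifiable model with Gaussian errors in which both estimation errors diverge along a subsequence. Other estimators remain consistent: for $1<p<2$, the minimax rate for either part is $n^{-r/\{2r+(3-p)/(p-1)\}}$, up to an arbitrarily small loss in the exponent.

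**Keywords**: Concurvity, Demmler-Reinsch basis, effect decomposition, minimax lower bound, quantile regression, spline estimator

## 1 Introduction

Studies of air pollution ask which variables drive high pollutant concentrations, and whether they do so linearly. The candidate variables are often closely related. The Madrid analysis of Klein, Lee and Mateu (2026), shortened to KLM26, includes both minimum and maximum pressure, and both average wind speed and gust speed. In such data a model may predict well and still attribute an effect to the wrong covariate. This phenomenon is known as concurvity (Buja, Hastie and Tibshirani, 1989).

KLM26 use the DR basis of Bach and Klein (2024) to split each effect on a conditional quantile into orthogonal linear and nonlinear parts. Their Theorem 3.2 states that the spline estimators of both parts are consistent. Its assumptions restrict only the marginal distributions of the covariates. They do not exclude $X_1=X_2$, so some joint condition has to be added. One might hope that identifiability is enough. We show that it is not, and we find the exact amount of integrability of the joint density that is needed.

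The existing theory secures the individual components by keeping their function spaces at a positive angle to one another. Stone (1985) assumes a joint density bounded away from zero and infinity, as do Ferrere, Gamboa and Loubes (2026) in their recent minimax analysis. For quantile regression, Horowitz and Lee (2005) bound the smallest eigenvalue of the Gram matrix of all basis functions jointly. Breiman and Friedman (1985) work with compact conditional expectation operators, for which square-integrable bivariate density ratios suffice. Wahl (2014) assumes a positive angle directly. Table 1 gives an overview. For densities in $L^p$ with $p<2$ the angle can be zero, and these results do not apply.

| Reference | Condition on the joint distribution | Zero angle allowed |
|---|---|---|
| Stone (1985); Ferrere et al. (2026) | Density bounded above and below | No |
| Horowitz and Lee (2005) | Joint Gram matrix well conditioned | No |
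| Wahl (2014) | Positive minimal angle | No |
| This paper | Density in $L^p$ | Yes |

*Table 1: Design conditions under which individual additive components are recovered.*

We make three contributions under the regularity conditions of KLM26, with effects of smoothness $r\in(2,4]$.

1. We prove that the DR estimator is consistent if the joint density is in $L^p$ with $p>(2r+3)/(2r+1)$, and we give a rate. No joint lower bound, angle condition or identifiability assumption is needed.
2. For at least three covariates and $r<4$, we show that neither this threshold nor, for $p<2$, the exponent of the rate can be improved. Below the threshold, the errors of both effect parts can diverge along a subsequence.
3. For $1<p<2$ we determine the minimax exponent. It is the same for the linear and the nonlinear part, and it is positive on both sides of the threshold.

Several of the ideas have precedents. Seidman (1980) showed that least squares over growing subspaces can diverge in ill-posed problems, and our stability inequality bounds a sieve measure of ill-posedness in the sense of Blundell, Chen and Kristensen (2007). The estimator for the third result uses minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021) together with the kernel device of Powell (1991). To our knowledge, the stability inequality, the construction showing its sharpness for the DR estimator, and the resulting exponents are new.

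Section 2 introduces the model. Section 3 treats the DR estimator and Section 4 treats arbitrary estimators. Section 5 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2 The model and research questions

### 2.1 Effect decomposition

Fix $\tau\in(0,1)$ and a number $J\ge2$ of covariates. We observe $n$ independent copies of $(Y,X)$, where $X\in[0,1]^J$ and

$$Y=\eta^*(X)+\varepsilon,\qquad \eta^*(x)=\beta_0^*+\sum_{j=1}^Jf_j^*(x_j),\qquad P(\varepsilon\le0\mid X)=\tau .$$

We write $\|\cdot\|$ and $\|\cdot\|_j$ for the norms of $L^2(P^X)$ and $L^2(P^{X_j})$. For a univariate function $f$, let

$$H_jf(x)=\frac{\operatorname{Cov}\{f(X_j),X_j\}}{\operatorname{Var}(X_j)}(x-EX_j),\qquad R_jf=f-Ef(X_j)-H_jf .$$

Both operators annihilate constants. The targets are $f^*_{j,\rm lin}=H_jf_j^*$ and $f^*_{j,\rm nonlin}=R_jf_j^*$.

Divide $[0,1]$ into $D$ equal intervals, called *cells*, and let $\mathcal S$ be the corresponding space of cubic splines. Let $\mathcal G$ be the space of sums $g(x)=\sum_jg_j(x_j)$ with $g_j\in\mathcal S$. The series estimator $\hat\eta=\sum_j\hat\eta_j$ is any measurable minimizer over $\mathcal G$ of

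$$\sum_{i=1}^n\rho_\tau\{Y_i-g(X_i)\},\qquad \rho_\tau(u)=u(\tau-1\{u<0\}).$$

The DR basis spans the empirical orthogonal complement of the affine functions in $\mathcal S$. The DR estimators are therefore

$$\hat f_{j,\rm lin}=H_{n,j}\hat\eta_j,\qquad \hat f_{j,\rm nonlin}=R_{n,j}\hat\eta_j,$$

where $H_{n,j}$ and $R_{n,j}$ use empirical moments.

### 2.2 Additional notation and assumptions

Let $\operatorname{osc}(f)=\sup f-\inf f$, and let $\|\cdot\|_{C^r}$ be the Hölder norm of order $r$.

**Assumption 1 (Regularity conditions).** For some $M<\infty$ and $r\in(2,4]$:

- **(A1)** $Ef_j^*(X_j)=0$ for all $j$, and $|\beta_0^*|\le M$.
- **(A2)** Each $X_j$ has a density on $[0,1]$ with values in $[1/M,M]$.
- **(A3)** On $[-1/M,1/M]$, the error has a conditional density $\varphi(\cdot\mid X)$ that is $M$-Lipschitz and takes values in $[1/M,M]$.
- **(A4)** $\|f_j^*\|_{C^r}\le M$ for all $j$. Moreover, $D=D_n\to\infty$ and $D^{1+2r}=O(n)$.

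These are conditions (A1)–(A4) of KLM26, whose other growth restrictions on $D$ follow from the one stated. Their conditions (A5) and (A6) concern the basis of a single covariate. When the basis functions are scaled to unit empirical norm, which does not change the estimator, these two conditions follow from (A2) and (A4) by standard spline theory. They therefore also hold in our examples.

**Assumption 2 (Integrability).** For some $p>1$, $X$ has a Lebesgue density $w$ with $\int w^p\le M$.

Assumption 2 becomes weaker as $p$ decreases. For $1<p<2$ put

$$s=\frac{2-p}{p-1},\qquad \theta=s+\frac12=\frac{3-p}{2(p-1)} .$$

Then $\theta<r$ if and only if $p$ exceeds

$$p^*(r)=\frac{2r+3}{2r+1}.$$

We ask for which $p$ the DR estimators are consistent, and how well any estimator can do.

## 3 Consistent effect decomposition under dependent covariates

We first bound the extent to which additive components can cancel. We then deduce consistency above $p^*(r)$ and show that it fails below.

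### 3.1 A stability inequality

**Proposition 3.1 (Limited cancellation).** *Suppose (A2) and Assumption 2 hold with $1<p<2$. Let $\sigma>s$ and $C_0\ge1$. There is $c>0$, depending only on $(J,M,p,\sigma,C_0)$, with the following property. Let $g(x)=\sum_kg_k(x_k)$ have measurable components. If $A=\operatorname{osc}(g_j)>0$ and $g_j$ is $(C_0A/\ell)$-Lipschitz for some $\ell\in(0,1]$, then*

$$P\{|g(X)|>cA\ell^{\sigma}\}\ge c\ell,\qquad\text{and hence}\qquad A\le c^{-3/2}\ell^{-\sigma-1/2}\|g\|. \tag{1}$$

The proof is given in Supplementary Material A.2. The exponent does not depend on $J$, and no regularity is required of the other components. In particular, Lipschitz effects are identifiable for every $p>1$. For splines we may take $\ell=1/D$, which gives, for every $\vartheta>\theta$,

$$\max_j\operatorname{osc}(g_j)+\|g\|_\infty\le CD^{\vartheta}\|g\|,\qquad g\in\mathcal G. \tag{2}$$

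### 3.2 Consistency above the threshold

**Theorem 3.2 (Consistent DR effect decomposition).** *Suppose Assumptions 1 and 2 hold with $p^*(r)<p<2$. Then, for every $j$ and every $\vartheta\in(\theta,r)$,*

$$\|\hat f_{j,\rm lin}-f^*_{j,\rm lin}\|_\infty+\|\hat f_{j,\rm nonlin}-f^*_{j,\rm nonlin}\|_\infty=O_P(D^{\vartheta-r}).$$

*In particular, both parts are estimated consistently whenever Assumption 2 holds for some $p>p^*(r)$.*

The proof is given in Supplementary Material A.3.

### 3.3 Divergence below the threshold

Theorem 3.2 multiplies the approximation error $D^{-r}$ by the worst-case factor in (2). It is not obvious that the approximation error of a fixed smooth function can be amplified this much. Our main result shows that it can.

**Theorem 3.3 (Sharpness).** *Let $J\ge3$, $2<r<4$, $1<p<2$ and $\kappa<\min(\theta-r,1/2)$. Let $D_n$ be any sequence allowed by (A4). There is a single distribution of $(Y,X)$ with the following properties.*

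1. *Assumptions 1 and 2 hold, and $\varepsilon$ is Gaussian and independent of $X$.*
2. *The density $w$ is bounded away from zero and infinity on every compact subset of $(0,1]^J$.*
3. *Along a subsequence of sample sizes,*

$$D_n^{-\kappa}\min\bigl\{\|\hat f_{3,\rm lin}-f^*_{3,\rm lin}\|_3,\ \|\hat f_{3,\rm nonlin}-f^*_{3,\rm nonlin}\|_3\bigr\}\xrightarrow{P}\infty .$$

The proof is given in Supplementary Material A.4. For $p<p^*(r)$ we may take $\kappa>0$, so both errors diverge. For $p>p^*(r)$, the exponent in Theorem 3.2 cannot be improved.

The example is a chain of amplifiers. The true effects contain a tiny oscillation that no spline can follow. On part of the design, the value of $X_3$ signals whether $X_1$ is slightly larger than $X_2$. The fit then explains the oscillation by opposite slopes in its first two components. These slopes accumulate along an interval, and the accumulated amount becomes the input of the next amplifier. A finite chain gains almost the full factor $D^\theta$.

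Since $p^*(r)$ increases to $7/5$ as $r$ decreases to $2$, the two theorems give an exact repair of the result of KLM26.

**Corollary 3.4.** *Let $J\ge3$ and $p>1$. The DR estimators of all linear and nonlinear effects are consistent under Assumptions 1 and 2, for every $r\in(2,4]$, if and only if $p\ge7/5$.*

## 4 Limits for arbitrary estimators

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1 and 2 with given $(p,r,M)$, disregarding the condition on $D$.

**Theorem 4.1 (Minimax exponent).** *Let $J\ge2$, $1<p<2$ and $2<r\le4$, and let $M$ exceed a constant depending on $\tau$. Put $\alpha=r/(2r+2\theta)$. For every $j$ and each $\bullet\in\{\rm lin,nonlin\}$, the following hold.*

1. *There is $c>0$ such that, for all large $n$,*
$$\inf_{\check f}\sup_{P\in\mathcal P}P\bigl(\|\check f-f^*_{j,\bullet}\|_j\ge cn^{-\alpha}\bigr)\ge\tfrac14,$$
*where the infimum is over all estimators.*
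2. *For every $\alpha'<\alpha$ there is an estimator, which may depend on $(p,r,M,\alpha')$, with $\|\check f-f^*_{j,\bullet}\|_j=O_P(n^{-\alpha'})$ uniformly over $\mathcal P$.*

The proof is given in Supplementary Material A.5.

The linear effect is a single number, yet over $\mathcal P$ it is as hard to estimate as the nonlinear effect. As $p\uparrow2$, the exponent $\alpha$ tends to the classical value $r/(2r+1)$.

For $J\ge3$ and $r<4$, the DR estimator attains at best the exponent $(r-\theta)/(2r+1)$ under (A4), and only when $\theta<r$. This is smaller than $\alpha$. Its failure below $p^*(r)$ is thus not caused by a lack of information in the data.

## 5 Discussion and conclusion

Orthogonality of the DR basis separates the two parts of one effect. Separating different effects is another matter, and it depends on the joint distribution of the covariates. For $J\ge3$, an $L^{7/5}$ joint density is exactly the Lebesgue condition under which the consistency theorem of KLM26 holds across its whole smoothness range. The divergence below the threshold comes from approximation bias and occurs however slowly the number of knots grows.

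Our results have limits. We do not settle the boundary case $p=p^*(r)$ for a given $r$, and Theorem 3.3 does not cover $J=2$ or $r=4$. The upper rates lose an arbitrarily small power. The divergence result concerns the unpenalized spline estimator and makes no claim about the spike and slab posterior of KLM26. Finally, our designs are worst cases, and we do not suggest that the Madrid data resemble them.

## Supplementary Material

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line. We write $\mathbb P_n$ for the empirical measure and $\mathrm{TV}$ for the total variation of a function.

Equivalence of norms on cubic polynomials gives, for $\phi\in\mathcal S$,

$$\operatorname{Lip}(\phi)\le CD\operatorname{osc}(\phi),\qquad \mathrm{TV}(\phi)\le CD\int_0^1|\phi|. \tag{3}$$

For $r\le4$, every $f\in C^r$ is within $C\|f\|_{C^r}D^{-r}$ of $\mathcal S$ in supremum norm (de Boor, 2001).

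Integration by parts bounds $|(\mathbb P_n-P)\phi(X_j)|$ by $\mathrm{TV}(\phi)$ times the Kolmogorov distance between the empirical and true distributions of $X_j$. Apply this to $x$, $x^2$, $\hat\eta_j$ and $x\hat\eta_j$, after normalizing $\hat\eta_j(0)=0$. Uniformly over designs satisfying (A2), we get

$$\|\hat f_{j,\rm lin}-H_j\hat\eta_j\|_\infty+\|\hat f_{j,\rm nonlin}-R_j\hat\eta_j\|_\infty=O_P(n^{-1/2})\,\mathrm{TV}(\hat\eta_j). \tag{4}$$

Next, suppose $\Phi(z,t)$ vanishes at $t=0$ and is Lipschitz in $t$ with constant $m(z)$, where $E\{m(Y,X)^2\mid X\}\le B$. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and the Cauchy–Schwarz inequality in an orthonormal basis of $\mathcal G$ yield

$$E\sup_{g\in\mathcal G,\ \|g\|\le y}|(\mathbb P_n-P)\Phi(\cdot,g)|\le Cy\sqrt{BD/n}\le Cy\sqrt B\,D^{-r}. \tag{5}$$

Finally, we use the identity of Knight (1998). With $\psi=\tau-1\{\varepsilon\le0\}$,

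$$\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)=-\psi t+\chi(\varepsilon,t),\qquad \chi(\varepsilon,t)=\int_0^t\bigl(1\{\varepsilon\le u\}-1\{\varepsilon\le0\}\bigr)du. \tag{6}$$

By (A3), $E\{\chi(\varepsilon,t)\mid X\}$ lies between $t^2/(2M)$ and $Mt^2/2$ for $|t|\le1/M$.

### A.2 Proof of Proposition 3.1

Fix $\epsilon>0$ and put $\delta=P\{|g(X)|>\epsilon\}$. Let $V_k=\lfloor g_k(X_k)/\epsilon\rfloor$, with probability mass function $\pi_k$. On $\{|g|\le\epsilon\}$ we have $|\sum_kV_k|\le J$.

Call a nonnegative sequence *$\beta$-sparse* if it equals $\mu+\nu$ with $\mu,\nu\ge0$ and

$$\sum_u\mu(u)^\beta\le C,\qquad\sum_u\nu(u)\le C\delta,$$

where $C$ does not depend on $g$ or $\epsilon$. Every $\pi_k$ is $1$-sparse. We claim that if all $\pi_k$ are $\beta$-sparse for some $\beta\in(2-p,1]$, then all are $\beta'$-sparse with

$$\beta'=\frac{\beta}{p-1+\beta}\in(2-p,\beta).$$

Let $Q$ be the product of the marginal distributions and $W=dP^X/dQ$. By (A2) and Assumption 2, $\int W^p\,dQ\le C$. Fix $k$ and define

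$$m(u)=\int_{\{V_k=u\}}W^p\,dQ,\qquad \varpi(u)=Q\Bigl(\bigl|u+\textstyle\sum_{l\ne k}V_l\bigr|\le J\Bigr).$$

Then $\sum_um(u)\le C$. The sequence $\varpi$ is a sum of $2J+1$ shifts of the reflected convolution of the $\pi_l$, $l\neq k$. Since $\sum(\mu*\mu')^\beta\le\sum\mu^\beta\sum\mu'^\beta$ for $\beta\le1$, it is $\beta$-sparse. Write $\varpi=\mu+\nu$ accordingly. Hölder's inequality gives

$$P(V_k=u,\ |g|\le\epsilon)\le m(u)^{1/p}\{\pi_k(u)\varpi(u)\}^{1-1/p}.$$

Call $u$ exceptional if $P(V_k=u,|g|>\epsilon)\ge\pi_k(u)/2$ or $\pi_k(u)\le\nu(u)$. The exceptional points have total $\pi_k$-mass at most $C\delta$. At any other point, the last display implies

$$\pi_k(u)\le2^pm(u)\{\mu(u)+\pi_k(u)\}^{p-1}.$$

Where $\mu(u)\le\pi_k(u)$, this gives $\pi_k(u)^{\beta'}\le\pi_k(u)^{2-p}\le Cm(u)$. Elsewhere it gives $\pi_k(u)\le Cm(u)\mu(u)^{p-1}$, and by Hölder's inequality,

$$\sum_u\{m(u)\mu(u)^{p-1}\}^{\beta'}\le\Bigl\{\sum_um(u)\Bigr\}^{\beta'}\Bigl\{\sum_u\mu(u)^\beta\Bigr\}^{1-\beta'}\le C .$$

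This proves the claim.

The iterates of $\beta\mapsto\beta'$ decrease to $2-p=s/(1+s)$. After finitely many steps, $\pi_j$ is therefore $\beta$-sparse for $\beta=\sigma/(1+\sigma)$.

Let $L=C_0A/\ell$. The range of $g_j$ contains at least $A/\epsilon-2$ intervals $[u\epsilon,(u+1)\epsilon]$. For each of them, the Lipschitz property and (A2) give $\pi_j(u)\ge\epsilon/(ML)$. By sparsity, at most $C\{(L/\epsilon)^\beta+\delta L/\epsilon\}$ points have this much mass. Hence

$$A\le2\epsilon+CL^\beta\epsilon^{1-\beta}+CL\delta .$$

Taking $\epsilon=c_1A\ell^\sigma$ gives $1\le2c_1+Cc_1^{1-\beta}+C\delta/\ell$, with $C$ independent of $c_1$. For small $c_1$ we obtain $\delta\ge c\ell$, which proves (1).

Inequality (2) follows from (1), (3) and $\|g\|_\infty\le\|g\|+\sum_j\operatorname{osc}(g_j)$. ∎

### A.3 Proof of Theorem 3.2

Choose $\eta^\circ\in\mathcal G$ whose components approximate those of $\eta^*$ uniformly within $CD^{-r}$. Consider the convex function

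$$\mathbb L_n(g)=\mathbb P_n\{\rho_\tau(Y-\eta^\circ-g)-\rho_\tau(Y-\eta^\circ)\},\qquad g\in\mathcal G .$$

Fix a large $K$. On the sphere $\|g\|=KD^{-r}$, inequality (2) gives $\|g\|_\infty\le CKD^{\vartheta-r}\to0$. By (6), $E\mathbb L_n(g)\ge(cK^2-C)D^{-2r}$ on this sphere for large $n$. By (5), the supremum of $|\mathbb L_n-E\mathbb L_n|$ over the sphere has expectation at most $CKD^{-2r}$.

Thus $\mathbb L_n$ is positive on the sphere with probability at least $1-C/K$. Since $\mathbb L_n(0)=0$, convexity gives $\|\hat\eta-\eta^\circ\|=O_P(D^{-r})$.

Now (2) yields $\operatorname{osc}(\hat\eta_j-f_j^*)=O_P(D^{\vartheta-r})$. The same bound holds for $H_j(\hat\eta_j-f_j^*)$ and $R_j(\hat\eta_j-f_j^*)$ in supremum norm. By (3), $\mathrm{TV}(\hat\eta_j)=O_P(D)$. The right side of (4) is therefore $O_P(D^{1/2-r})$, which is of smaller order. ∎

### A.4 Proof of Theorem 3.3

We take $J=3$. For larger $J$, append independent uniform covariates with zero effects and multiply every box below by $[0,1]^{J-3}$. The argument is unchanged. The error is $N(-z_\tau,1)$, where $z_\tau$ is the standard normal $\tau$-quantile. Effects are centered by moving constants into the intercept. For a univariate function $F$, write

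$$F^\sharp(x)=F(x_1)-F(x_2)-F(x_3).$$

Choose $\sigma$ with $\max(0,\kappa+r-\frac12)<\sigma<\min(s,r)$, and put $b=r/2-1\in(0,1)$. Choose $\gamma>0$ with

$$9\gamma<\min\{\sigma,\ \sigma+\tfrac12-r-\kappa,\ 4-r,\ b/4\}. \tag{7}$$

Finally, choose an integer $N\ge2$ so large that $\lambda=(1-\gamma)/\{4(N-1)\}$ satisfies $3\lambda\le\gamma\min(1,\sigma)$.

Steps 1–5 show that a small perturbation of a given model defeats the estimator at any given large sample size. Step 6 superposes infinitely many perturbations.

The given model consists of a small $t>0$, an additive function $\eta_0\in C^\infty$, and a measure $\Lambda$ on $[t,1]^3$. We assume that $\Lambda$ has a bounded density, has marginal densities at least $1/2$ on $[t,1]$, and is within $1/10$ of Lebesgue measure on $[0,1]^3$ in total variation norm. In Steps 1–5, $n\to\infty$ with $(t,\eta_0,\Lambda)$ fixed. Constants may depend on this triple, except in (10).

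**Step 1: scales and functions.** Choose powers of two $K\asymp D^\lambda$ and $q_N\asymp D^\sigma/K$, and let $q_i=K^2$ for $i<N$. For large $D$ we have $q_N\ge K^2$. For $1\le i\le N$ define

$$m_i=\frac{K^{4(N-i)}}D,\qquad u_i=\frac{m_i}{q_iK},\qquad a_i=q_ia_{i-1},$$

where

$$\omega=m_1/K^2,\qquad a_0=t(\omega/D)^r .$$

Put $\delta=a_0\sqrt\omega$ and $a=a_N$. Then $m_1\asymp D^{-\gamma}$, and

$$a_{i-1}\sqrt{m_i}=K\delta,\qquad cD^{-r-9\gamma}\le\delta\le D^{-r},\qquad a\asymp D^{\sigma+1/2}\delta,\qquad q_iK\le Cm_i^{-\sigma}. \tag{8}$$

For $i<N$, the length $u_i$ is a multiple of $1/D$, while $u_N\asymp D^{-1-\sigma}$ divides $1/D$.

Inside $(0,t)$, place the following intervals at distances of order $t$ from one another and from $0$ and $t$:

- intervals $S_0,S_1,\dots,S_N$, each a union of cells with length of order $t$;
- *ramps* $I_1,\dots,I_N$, where $I_i$ starts at a knot and consists of $(q_i+1)K$ consecutive pieces $I_{i,l}$ of length $u_i$.

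Let $I_i^-$ and $I_i^+$ be the unions of the first $K$ and the last $K$ pieces of $I_i$. Let $Z$ be the union of the cells contained in $[1/2,1]$. For $i\ge1$, set $S_i^+=S_i$ and $S_i^-=Z$.

The interval $S_0$ is split differently. Rescale each of its cells to $[-1,1]$, and assign the points $y$ with $\cos(2\pi/5)<|y|<\cos(\pi/5)$ to $S_0^+$. Assign all other points to $S_0^-$. Direct integration shows that the two parts of a cell have equal moments of orders $0,1,2,3$. Writing $\bar\phi(B)$ for the Lebesgue average of $\phi$ over $B$, we obtain

$$\bar\phi(S_0^+)=\bar\phi(S_0^-)\qquad\text{for all }\phi\in\mathcal S. \tag{9}$$

Let $e$ be the convolution of $a_01_{S_0^+}$ with a fixed smooth, compactly supported probability density rescaled to width $\omega/D$. Then $\int(e-a_01_{S_0^+})^2\le Ca_0^2\omega=C\delta^2$.

For $1\le i\le N$, let $G_0$ equal $a_i$ within distance $2/D$ of $S_i$, and equal $a_{i-1}(x-\inf I_i)/(Ku_i)$ within distance $2/D$ of $I_i$. Let $G_0$ vanish elsewhere. Let $G\in\mathcal S$ have as coefficients the values of $G_0$ at the centers of the uniform B-splines. This operation reproduces affine functions locally, so $G=G_0$ on the sets $S_i$ and $I_i$. Moreover, $|G|\le Ca$ and $\operatorname{Lip}(G)\le CDa$.

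Let $V$ be the union of the cells within distance $4/D$ of some $S_i$ or $I_i$ with $i\ge1$, excluding the cells of the $S_i$ themselves. Then $G$ vanishes outside $V\cup S_1\cup\dots\cup S_N$. We have $|V|\le Cm_1$, and $V'=V\setminus\bigcup_iI_i$ has length at most $C/D$.

**Step 2: the design.** Let $t^+$ be the first knot not smaller than $t$. Partition $[0,t^+]$ into the following *blocks*:

- the sets $S_0^+,S_0^-,S_1,\dots,S_N$;
- the pieces $I_{i,l}$;
- intervals of length $u_N$, each inside a cell, that partition $V'$;
- the remaining set, which is a union of cells.

Put $W=[0,1]\setminus(V\cup S_0^+\cup S_1\cup\dots\cup S_N)$. Let $\Gamma$ be the sum of the uniform distributions on the following boxes, multiplied by the stated weights.

| Type | Boxes | Weight of each box | Range |
|---|---|---|---|
| (a) | $B\times B\times Z$ and $B\times Z\times B$ | $\lvert B\rvert$ | all blocks $B$ |
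| (b) | $I_{i,l+K}\times I_{i,l}\times S_{i-1}^+$ and $I_{i,l}\times I_{i,l}\times S_{i-1}^-$ | $u_i$ | $1\le i\le N$, $1\le l\le q_iK$ |
| (c) | $I_i^+\times Z\times S_i$ and $I_i^-\times Z\times Z$ | $Ku_i$ | $1\le i\le N$ |
| (d) | $W^3$ | $t$ | one box |

The perturbed model has design distribution proportional to $\Lambda+\Gamma$ and quantile function $\eta^*=\eta_0-e^\sharp$.

For large $D$, with constants independent of $(t,\eta_0,\Lambda)$,

$$\begin{gathered}\Gamma([0,1]^3)\le Ct,\qquad \|\Gamma\|_{L^p}\le Ct^{(2-p)/p},\qquad\|e\|_{C^r}\le Ct,\\ \text{the marginal densities of }\Gamma\text{ lie in }[1,C]\text{ on }[0,t^+]\text{ and in }[0,Ct]\text{ elsewhere.}\end{gathered} \tag{10}$$

Here $\|\Gamma\|_{L^p}$ is the norm of the density of $\Gamma$. The bounds on mass and marginals follow from the table, since types (b) and (c) have total mass $o(1)$. The bound on $e$ follows from the choice of $a_0$.

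For the $L^p$ bound, apply the triangle inequality to the boundedly many families of disjoint boxes. A family of type (a) contributes at most $C\sum_B|B|^{2-p}$ to the $p$th power of the norm. A family of type (b) obeys the same bound with an additional factor $Ct^{1-p}$. A set of length $m$ cut into $k$ equal pieces gives

$$\sum_B|B|^{2-p}=(m^sk)^{p-1}.$$

For each ramp and for $V'$, we have $k\le Cm^{-\sigma}$ and $m\to0$. As $\sigma<s$, these contributions vanish. The $N+3$ large blocks contribute $Ct^{2-p}$. Type (c) has bounded density and vanishing mass, and type (d) has density at most $Ct$. This proves (10).

The same calculation shows that $\|\Gamma\|_{L^{p'}}=O(1)$ for the exponent $p'\in(p,2)$ with $(2-p')/(p'-1)=\sigma$. Inequality (2) therefore gives

$$\operatorname{osc}(g_3)\le CD^{\sigma+1/2+\gamma/2}\|g\|,\qquad g\in\mathcal G. \tag{11}$$

**Step 3: a large spline fits the truth well.** Let $F=G+a_01_{S_0^+}$. It is constant on each large block and zero on $W\supset[t,1]$. Its oscillation is $a_{i-1}/K$ on $I_{i,l}$, and at most $CaD^{-\sigma}$ on a block in $V'$. Using (8), we bound $F^\sharp$ on each type of box.

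- On the boxes of types (a) and (b) belonging to ramp $i$, we have $|F^\sharp|\le Ca_{i-1}/K$. Indeed, a shift by $K$ pieces raises $F$ by $a_{i-1}$, which is its value on $S_{i-1}^+$. These boxes have mass $O(m_i)$ and contribute $O(\delta^2)$ to $\|F^\sharp\|^2$.
- The boxes belonging to $V'$ contribute $O(a^2D^{-2\sigma-1})=O(\delta^2)$.
- On type (c), we have $|F^\sharp|\le a_{i-1}$. The contribution is $O(a_{i-1}^2m_i/q_i)=O(\delta^2)$, since $q_i\ge K^2$.
- On the other boxes and on $[t,1]^3$, we have $F^\sharp=0$.

Let $\eta_0^\circ\in\mathcal G$ approximate $\eta_0$ componentwise within $O(D^{-4})$, which is $O(\delta)$ by (7) and (8). Put

$$\eta^\circ=\eta_0^\circ+G^\sharp\in\mathcal G,\qquad d=\eta^\circ-\eta^*=(G+e)^\sharp+\eta_0^\circ-\eta_0 .$$

Since the marginal densities are bounded, replacing $a_01_{S_0^+}$ by $e$ costs $O(\delta)$ in norm. Hence

$$\|d\|=O(\delta),\qquad\|d\|_{L^\infty(P^X)}=O(a_{N-1})=O(D^{\lambda+1/2-r})=O(D^{-b}). \tag{12}$$

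**Step 4: every spline that fits well is close to this one.** Let $g\in\mathcal G$. Under the uniform distribution on a box $A_1\times A_2\times A_3$ of weight $\pi$, the coordinates are independent. Writing $\bar g$ for the mean of $g$ on the box, we get

$$\bar g^{\,2}+\sum_j\overline{\{g_j-\bar g_j(A_j)\}^2}(A_j)\le C\|g\|^2/\pi .$$

Every side $A$ of a box is either an interval inside one cell, or a union of cells and of the parts of cells used in (9). Equivalence of norms on cubics thus gives $\sup_A\phi^2\le CD\,\overline{\phi^2}(A)$ for $\phi\in\mathcal S$. Consequently,

$$\sup_{\rm box}|g|+\max_j\sup_{A_j}|g_j-\bar g_j(A_j)|\le C\sqrt{D/\pi}\,\|g\|. \tag{13}$$

All weights are at least $cD^{-1-\sigma}$, and $\Lambda$ is carried by $W^3$. Therefore

$$\|g\|_{L^\infty(P^X)}\le CD^{1+\sigma/2}\|g\|\le CD^{r-b}\|g\|. \tag{14}$$

Now put $\Delta_i=\bar g_3(S_i^+)-\bar g_3(S_i^-)$. By (9), $\Delta_0=0$. Take the difference of the means of $g$ on each pair of type (b), sum over $l$, and divide by $K$. The sum telescopes to

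$$\bar g_1(I_i^+)-\bar g_1(I_i^-)+q_i\Delta_{i-1}.$$

The difference of the means on the pair of type (c) is

$$\bar g_1(I_i^+)-\bar g_1(I_i^-)+\Delta_i .$$

The squared box means, multiplied by their weights, sum to at most $C\|g\|^2$. Subtracting the two expressions and applying the Cauchy–Schwarz inequality gives

$$|q_i\Delta_{i-1}-\Delta_i|\le C\Bigl(\frac{2q_iK}{K^2u_i}+\frac2{Ku_i}\Bigr)^{1/2}\|g\|\le\frac{Cq_i}{\sqrt{m_i}}\|g\| .$$

Divide by $a_i$, use (8), and sum over the levels. This yields $|\Delta_i|/a_i\le C\|g\|/(K\delta)$, and so

$$|\Delta_i|\le CD^{\sigma+1/2}K^{-1}\|g\|. \tag{15}$$

Consider the functionals $T_x(g)=g_3(x)-\bar g_3(Z)$ on $(\mathcal G,\|\cdot\|)$. Their norms satisfy the following bounds.

- For $x\in W$, (13) for the box $W^3$ gives $\|T_x\|\le C\sqrt D$. This extends to $x\in S_0^+$ by equivalence of norms on each cell.
- For $x\in S_i$ with $i\ge1$, (13) for the box $S_i\times Z\times S_i$ and (15) give $\|T_x\|\le C(\sqrt D+D^{\sigma+1/2}/K)$.
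- For $x\in V$, (11) applies, and $|V|=O(D^{-\gamma})$.

Together these give

$$\int_0^1\|T_x\|\,dx=o(D^{\sigma+1/2})=o(a/\delta). \tag{16}$$

**Step 5: the estimator.** Let $\varphi_0$ be the error density at zero. Define $\zeta\in\mathcal G$ by $\varphi_0\langle\zeta,g\rangle=\mathbb P_n(\psi g)$ for all $g\in\mathcal G$. Then

$$E\|\zeta\|^2\le CD/n\le CD^{-2r},\qquad ET_x(\zeta)^2\le C\|T_x\|^2/n .$$

Define $\mathbb L_n$ as in A.3, using the present $\eta^\circ$. By (6),

$$\mathbb L_n(g)=-\mathbb P_n(\psi g)+\mathbb P_n\{\chi(\varepsilon,d+g)-\chi(\varepsilon,d)\}.$$

On a ball $\|g\|\le C_1D^{-r}$, (12) and (14) bound $|d|$ and $|d+g|$ almost surely by $B=O(D^{-b})$. On $[-B,B]$, the function $\chi(\varepsilon,\cdot)$ has Lipschitz constant $1\{|\varepsilon|\le B\}$, whose second moment is $O(B)$. Also, $E\chi(\varepsilon,y)=\varphi_0y^2/2+O(|y|^3)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal G$. By (5), uniformly on the ball,

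$$\mathbb L_n(g)=\frac{\varphi_0}2\|g-(\zeta-\Pi d)\|^2+\text{const}+O_P(D^{-2r-b/2}).$$

The point $\zeta-\Pi d$ has norm $O_P(D^{-r})$. We compare the convex function $\mathbb L_n$ at this point with its values on a small sphere around it, as in Hjort and Pollard (1993). This shows that $\hat g=\hat\eta-\eta^\circ$ satisfies

$$\|\hat g-\zeta+\Pi d\|=O_P(D^{-r-b/4}).$$

By (7) and (8), both $D^{-r-b/4}$ and $n^{-1/2}$ are $O(\delta)$. Thus $\|\hat g-\zeta\|=O_P(\delta)$, and (16) gives

$$\int_0^1|T_x(\hat g)|\,dx\le\int_0^1|T_x(\zeta)|\,dx+\|\hat g-\zeta\|\int_0^1\|T_x\|\,dx=o_P(a).$$

We also have $\int|G+e-a1_{S_N}|=o(a)$. It follows that

$$\hat\eta_3-f_3^*=\text{const}-a1_{S_N}+o_P(a)\qquad\text{in }L^1[0,1].$$

The operators $H_3$ and $R_3$ are bounded on $L^1[0,1]$, uniformly in $n$. The norm of $R_31_{S_N}$ is bounded below, since $1_{S_N}$ stays away from the affine functions. The norm of $H_31_{S_N}$ is bounded below too, since $S_N\subset(0,t)$ while $EX_3\ge1/3$ for small $t$.

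By (3), the right side of (4) is $O_P\{D^{1/2-r}(1+a)\}$, which is $o_P(a)$ because $9\gamma<\sigma$. Hence both errors in Theorem 3.3 are at least $ca$ with probability tending to one. Finally, $aD^{-\kappa}\to\infty$ by (7) and (8).

**Step 6: one fixed distribution.** Start with a small $t_1$, Lebesgue measure $\Lambda_0$ on $[t_1,1]^3$, and $\eta_0=0$. Given $(t_k,\eta_{k-1},\Lambda_{k-1})$, use Steps 1–5 to choose $n_k>n_{k-1}$, $\Gamma_k$ and $e_k$. We require that (10) holds, that $t_k^+\le2t_k$, and that in the perturbed model both errors exceed $kD_{n_k}^\kappa$ with probability at least $1-1/k$.

Then choose $t_{k+1}\le t_k/4$ and set

$$\Lambda_k=\Lambda_{k-1}+\Gamma_k|_{[t_{k+1},1]^3},\qquad \eta_k=\eta_{k-1}-e_k^\sharp .$$

Since $\Gamma_k$ has a bounded density, a small enough $t_{k+1}$ keeps the marginal densities of $\Lambda_k$ at least $1/2$ on $[t_{k+1},1]$. A small enough $t_1$ keeps every $\Lambda_k$ within $1/10$ of Lebesgue measure. The induction can therefore continue.

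By (10), the densities of $\Lambda_k$ converge in $L^p$ and the functions $\eta_k$ converge in $C^r$. The limiting marginal densities are bounded, since a point belongs to at most two of the intervals $[t_{k+1},2t_k]$. After normalization, the limit satisfies Assumptions 1 and 2.

On a compact subset of $(0,1]^3$, all but finitely many $\Gamma_k$ contribute only their box of type (d). Its density lies between $t_k$ and $Ct_k$ on $[t_k,1]^3$. This proves part 2.

The distribution of one observation in the limit model is within $Ct_{k+1}$, in total variation, of that in the $k$th perturbed model. The target effects differ uniformly by at most $Ct_{k+1}$, and the norms $\|\cdot\|_3$ are uniformly equivalent. We choose $t_{k+1}$ after $n_k$, so small that $Cn_kt_{k+1}\le1/k$ and $t_{k+1}\le D_{n_k}^\kappa$. For large $k$, both errors in the limit model then exceed $ckD_{n_k}^\kappa$ with probability at least $1-2/k$. This proves part 3. ∎

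### A.5 Proof of Theorem 4.1

**Lower bound.** By symmetry we take $j=1$. Put $\ell=n^{-1/(2r+2\theta)}$. Partition $[0,1]$ into $[0,\frac12]$, $[\frac12+\ell,1]$, and $k=\lceil\ell^{-s}\rceil$ equal blocks between them. Let $X_1$ be uniform and, given $X_1$, let $X_2$ be uniform on the block containing $X_1$. Let the other covariates be independent and uniform. All marginals are uniform, and

$$\int w^p=\sum_B|B|^{2-p}\le2+(\ell^sk)^{p-1}\le4 .$$

Take Gaussian errors as in A.4. Let $f(x)=c_1\ell^r\phi\{(x-\frac12)/\ell\}$, where $\phi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. For small $c_1$, both quantile functions $\eta=0$ and $\eta=f(x_1)-f(x_2)$ define members of $\mathcal P$.

The Kullback–Leibler divergence between the two samples is at most

$$Cn\,\ell\,(c_1\ell^r/k)^2\le Cc_1^2 .$$

Their total variation distance is thus at most $1/2$ for small $c_1$. Since $f/(c_1\ell^r)\to1_{(1/2,1]}$ in $L^2$, both $H_1f$ and $R_1f$ have norm of order $\ell^r=n^{-\alpha}$. Le Cam's two-point argument proves part 1.

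**Upper bound.** Fix $\sigma>s$, and put

$$h=n^{-1/(2r+1)},\qquad \ell=n^{-1/(2r+2\sigma+1)},\qquad \epsilon=\ell^{r+\sigma},\qquad U=C_1\ell^{-1-\sigma},$$

with $C_1$ chosen below. Then $\ell\ge h$, $\epsilon\ge n^{-1/2}$ and $Uh^{r+1}\le C_1\ell^r$. It suffices to attain the rate $\ell^r$, since $\sigma$ may be arbitrarily close to $s$. Split the sample into four nearly equal parts with empirical measures $\mathbb P^{(1)},\dots,\mathbb P^{(4)}$. All bounds below are uniform over $\mathcal P$.

*A pilot estimator.* Let $\mathcal F$ consist of the functions $\beta_0+\sum_jf_j$ with $|\beta_0|\le M$ and $\|f_j\|_{C^r}\le M$. Put $\mathcal V=2\mathcal F$. This set is convex, symmetric and compact in supremum norm, with metric entropy $O(\xi^{-1/r})$ at scale $\xi$.

For $v\in\mathcal V$, Taylor's theorem and equivalence of norms on polynomials give

$$\operatorname{Lip}(v_j)\le C\{\operatorname{osc}(v_j)/\ell+\ell^{r-1}\}.$$

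Hence (1) applies whenever $\operatorname{osc}(v_j)\ge\ell^r$. The same is true with any number in $(0,1]$ in place of $\ell$. In particular, $\|v\|\to0$ implies $\|v\|_\infty\to0$, uniformly on $\mathcal V$.

Let $\tilde\eta$ minimize the check loss of the first subsample over $\mathcal F$, and put $v^*=\eta^*-\tilde\eta\in\mathcal V$. The loss is Lipschitz and $\mathcal F$ is uniformly bounded. By (6) and convexity, the excess risk is at least $c\|\eta-\eta^*\|^2$ on $\mathcal F$. With the stated entropy, the standard rate theorem gives $\|v^*\|=O_P(h^r)$ (van der Vaart and Wellner, 1996, Theorem 3.2.5 and Lemma 3.4.2). We condition on the first subsample and work on an event $\|v^*\|\le Ch^r$, where $\|v^*\|_\infty\to0$.

Define

$$k=\frac{1\{|Y-\tilde\eta(X)|\le\sqrt h\}}{2\sqrt h},\qquad \tilde\psi=\tau-1\{Y\le\tilde\eta(X)\}.$$

By (A3), for large $n$,

$$1/M\le E(k\mid X)\le M,\qquad |E(\tilde\psi-kv^*\mid X)|\le C|v^*|(\sqrt h+|v^*|). \tag{17}$$

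For a fixed bounded Lipschitz function $\phi$ and a square-integrable $m$, Dudley's entropy bound gives

$$E\sup_{v\in\mathcal V}\bigl|(\mathbb P^{(2)}-P)\{m\,\phi(v/\epsilon)\}\bigr|\le C(Pm^2)^{1/2}\epsilon^{-1/(2r)}n^{-1/2}\le C(Pm^2)^{1/2}h^{r-1/4}. \tag{18}$$

For $m=k$, this is $O(h^{r-1/2})=o(\ell)$. For $m=kv^*$, it is $O(h^{2r-1/2})=o(h^{r+1})$.

*Correction weights.* Let $T_x(v)=v_j(x)-v_j(0)$ and $\phi_0(y)=\max\{-1,\min(1,y)\}$. Let $v^x$ minimize

$$U\,\mathbb P^{(2)}\Bigl\{k\int_0^{v(X)}\phi_0(y/\epsilon)\,dy\Bigr\}-T_x(v)$$

over $\mathcal V$, and put $u_x=U\phi_0(v^x/\epsilon)$. The first-order condition states that, for all $v\in\mathcal V$,

$$T_x(v)-\mathbb P^{(2)}(ku_xv)\le T_x(v^x)-\mathbb P^{(2)}(ku_xv^x).$$

Taking $v=0$ and using the symmetry of $\mathcal V$, we get

$$0\le\mathbb P^{(2)}(ku_xv^x)\le T_x(v^x),\qquad |T_x(v^*)-\mathbb P^{(2)}(ku_xv^*)|\le T_x(v^x). \tag{19}$$

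We claim that $A=\operatorname{osc}(v^x_j)\le C_2\ell^r$ for all $x$, with probability tending to one. Suppose otherwise, and put $v'=(C_2\ell^r/A)v^x\in\mathcal V$. For large $C_2$, (1) gives $P(|v'|>2\epsilon)\ge c\ell$. Apply (17) and (18) with a Lipschitz function between $1\{|y|\ge2\}$ and $1\{|y|\ge1\}$. This gives

$$\mathbb P^{(2)}(k1\{|v'|\ge\epsilon\})\ge c'\ell$$

on an event that does not depend on $x$. Where $|v'|\ge\epsilon$, we have $|u_x|=U$ and $|v^x|\ge A\ell^\sigma/C_2$. Hence $\mathbb P^{(2)}(ku_xv^x)\ge c'C_1A/C_2$. For $C_1>C_2/c'$ this exceeds $A\ge T_x(v^x)$, contradicting (19). The claim follows.

Since $u_x^2\le(U/\epsilon)u_xv^x$, (19) now gives $\mathbb P^{(2)}(ku_x^2)\le CU^2\ell$. Applying (17) and (18) with $\phi_0^2$ yields

$$\sup_x\|u_x\|^2=O_P(U^2\ell)=O_P(n\ell^{2r}).$$

Combining (17), (18) and (19), we obtain, uniformly in $x$,

$$|T_x(v^*)-P(u_x\tilde\psi)|\le C_2\ell^r+O_P(Uh^{r+1})+C\bigl(\|u_x\|h^{r+1/2}+Uh^{2r}\bigr)=O_P(\ell^r).$$

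*The final estimator.* For $x\in\{0,1/n,\dots,1\}$, set

$$\check f_j(x)=T_x(\tilde\eta)+\mathbb P^{(3)}(u_x\tilde\psi),$$

and extend $\check f_j$ as a step function. Given the first two subsamples, its variance at each grid point is at most $C\|u_x\|^2/n$. Integrating over $x$ gives

$$\|\check f_j-f_j^*+f_j^*(0)\|_j=O_P(\ell^r).$$

Finally, apply $H_{n,j}$ and $R_{n,j}$, computed from the fourth subsample, to $\check f_j$. By Chebyshev's inequality, the results differ from $H_j\check f_j$ and $R_j\check f_j$ by $O_P(n^{-1/2})$. Since $H_j$ and $R_j$ are contractions that annihilate constants, part 2 follows. ∎
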